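# Sharp Thresholds for Clustering Signed Graphs with Arbitrary Positive Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

In many signed graphs the positive edges come from data and the negative edges are sampled cannot-link constraints. We determine how many random negative edges are needed when the positive graph is deterministic and the only assumption on the clusters is a bound on their positive cut. The answer is a graph invariant $R$, the *cut dimension*. Suppose the positive graph divides cheaply into small pieces, as does the nearest neighbour graph of any point set in fixed dimension. Then a spectral method achieves weak recovery from $m$ negative edges of bias $\theta$ when $2m\theta^2>R$, and all polynomials of degree $o(R^{1/12})$ fail when $2m\theta^2<R$. In the worst case over all positive graphs of out-degree $d^+$ and assortativity $\rho$, the threshold for the negative degree $d^-$ is $d^-\theta^2(1+d^+\rho^2)=1$. For two clusters no estimator improves on this.

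## 1. Introduction

A signed graph offers two sources of evidence about a clustering, and a clustering method has to combine them. Mercado, Tudisco and Hein [MTH19] do so with a matrix power mean of two Laplacians. In expectation, their most permissive operator recovers the clusters when the positive graph $G^+$ *or* the negative graph $G^-$ is informative. Their guarantee for sampled graphs requires both graphs to follow a stochastic block model (SBM) with at least logarithmic degrees.

Their benchmark experiments are of another kind. There $G^+$ is a nearest neighbour graph, and in one setting $G^-$ consists of cannot-link constraints. A nearest neighbour graph can have exponentially many good cuts, and constraints are often too few to form a giant component. Then neither graph identifies the clusters by itself. We ask how many negative edges a *given* positive graph needs.

**Contributions.** We keep the SBM for $G^-$ and assume no random model for $G^+$ or for the clusters.

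- We locate the threshold, with its exact constant, for each individual positive graph in a class that includes all nearest neighbour graphs in fixed dimension (Theorem 1). This holds for any fixed number of clusters. The lower bound is against low-degree polynomials.
- For general positive graphs we prove a product law in the degrees and assortativities. It is information-theoretically sharp for two clusters (Theorem 2).
- If $G^+$ may depend on the sampled negative edges, this gain disappears, and the OR rule cannot be improved (Theorem 3).

Both recovery results follow from a Kesten–Stigum theorem relative to an arbitrary deterministic kernel (Theorem 4). Proofs are in the appendix.

**Notation.** Let $V=[n]$ and fix $k\ge2$. The adjacency matrices are $W^+$ and $W^-$. A partition is a map $c:V\to[k]$, and $\mathrm{cut}(c)$ is the weight of the positive edges between different clusters. Put
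$$X_{uv}=k\,\mathbf 1\{c(u)=c(v)\}-1,\qquad \Sigma=X/n .$$
The matrix $\Sigma$ is positive semidefinite, with trace $k-1$ and rank at most $k-1$. For clusters of equal size it projects onto the span of the centred cluster indicators, which is the ground truth embedding of [MTH19].

We write $\langle A,B\rangle=\mathrm{tr}(A^TB)$, $\|\cdot\|$ for the spectral norm, and $(x)_j=x(x-1)\cdots(x-j+1)$. A *kernel* is a positive semidefinite $n\times n$ matrix. Constants $C$ depend only on parameters declared fixed.

## 2. Related work

**Block models.** For one sparse SBM, the Kesten–Stigum threshold is attained in [Mas14, MNS18, BLM18, AS18]. Sparse signed Laplacians are analysed in [CSST21]. Sharp thresholds for labelled, multilayer and multi-view models are proved in [SM22, GHL26, YSL26]. In these works every source of information follows a specified random model.

**Structured signals.** The closest precedent for our method is the spectral method of Aubin et al. [ALM+19], which multiplies a spiked Wigner matrix by the covariance of the prior. They prove its threshold for Gaussian noise and a Wishart covariance. A planted model with an Ising prior is studied by methods of statistical physics in [DB26].

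**Deterministic similarity graphs.** Error bounds for learning a clustering from labelled pairs and a side graph are given in [PVGH17]. In [FKK+25] a well-clusterable graph is combined with noisy vertex labels. Neither work locates a phase transition.

**Techniques.** Walks of constant length are used near the Kesten–Stigum threshold in [BMR21, DdNS21]. Sample splitting for spectral partitioning goes back to [McS01]. Walk polynomials and minimum-norm projections appear in [HS17]. Low-degree estimation bounds were introduced in [SW22], and ours adapts the dual certificate method of Sohn and Wein [SW25] to dependent labels. We pass from recovery to detection with held-out edges, as in [DHSS25, GHL26].

### 2.1 The Cut Dimension

**Definition 1.** The cut dimension of $G^+$ at budget $\Phi\ge0$ is
$$R(G^+,\Phi)=\max\Big\{\frac{(k-1)^2}{\|\mathbb E\Sigma\|_F^2}\ :\ \mathbb E\,\mathrm{cut}(c)\le\Phi\Big\},$$
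where the maximum is over all random partitions $c$.

The ratio is the effective rank of $\mathbb E\Sigma$. Thus $R\in[1,n]$ counts the directions over which cheap partitions can be spread. The empty graph has $R=n$.

**Definition 2.** A sequence $(G^+,\Phi)$ is *divisible* if $R=R(G^+,\Phi)\to\infty$ and the following holds. For every $\eta>0$ there is $M$ such that, for large $n$, the set $V$ splits into blocks of at most $Mn/R$ vertices, with total weight at most $\eta\Phi$ between blocks.

### 2.2 The Alternating Walk Embedding

The positive graph enters through one or more kernels. The method also takes the degree $d^-$ and bias $\theta$ of the negative graph, defined in Section 3. A *batch of fraction $\tau$* contains each negative edge independently with probability $\tau$. If $W$ is its adjacency matrix, its normalized matrix is
$$Y=\frac1\theta\Big(\frac{\mathbf 1\mathbf 1^T}{n}-\frac{W}{\tau d^-}\Big).$$

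> **Algorithm 1.** Spectral embedding by alternating walks
>
> **Input:** $W^-$, $d^-$, $\theta$, kernels $K_1,\dots,K_T$, parameters $\zeta\in(0,1)$ and $\ell\in\mathbb N$.
>
> **Output:** an orthogonal projector $\hat\Pi$ of rank at most $k-1$.
>
> 1. Set $s=nd^-\theta^2$, $H=\lceil \ell/\zeta\rceil$ and $r_j=(k-1)4^{J-j}$, where $J$ is the largest integer with $r_0\le\zeta^3s$.
> 2. Form disjoint batches $Y_1,\dots,Y_H$ of fraction $(1-\zeta)/H$ each, and $Y'_j$ of fraction $\zeta2^{-j}$ for $1\le j\le J$.
> 3. For each kernel $K$, keep the eigenvectors of the $\lfloor r_0/T\rfloor$ largest eigenvalues of the symmetric matrix
> $$P=\frac1{(H)_\ell}\sum_{i_1,\dots,i_\ell\text{ distinct}}KY_{i_1}KY_{i_2}\cdots Y_{i_\ell}K .$$
> Let $\Pi_0$ project onto the span of all kept vectors.
> 4. For $j=1,\dots,J$, view $\Pi_{j-1}Y_j'\Pi_{j-1}$ as an operator on the range of $\Pi_{j-1}$. Let $\Pi_j$ project onto the eigenvectors of its $r_j$ largest eigenvalues. Return $\hat\Pi=\Pi_J$.

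If fewer eigenvectors exist than are requested, all are kept. Given the kernels and batches, the cost is $O(n^3\log s)$ for fixed $T,\zeta,\ell$.

## 3. Stochastic Block Model Analysis with Arbitrary Positive Edges

Fix $G^+$ and the partition $c$. For $d^->0$ and $0<\theta\le1/(k-1)$, draw independently
$$N_{uv}\sim\mathrm{Poisson}\Big(\frac{d^-}{2n}\,\omega_{uv}\Big),\qquad \omega_{uv}=1-\theta X_{uv},\qquad (u,v)\in V^2,$$
and set $W^-=N+N^T$. This is the negative graph of [MTH19] sampled with replacement, with
$$p^-_{\rm in}=\tfrac{d^-}n\big(1-(k-1)\theta\big),\qquad p^-_{\rm out}=\tfrac{d^-}n(1+\theta).$$
Noiseless cannot-link constraints correspond to $\theta=1/(k-1)$. For equal cluster sizes there are $m=nd^-/2$ edges on average. Their total strength is
$$s=nd^-\theta^2=2m\theta^2 .$$
Both $d^-$ and $\theta$ may depend on $n$, and $d^-$ may tend to zero.

An estimator returns a projector $\hat\Pi$ of rank at most $k-1$. It achieves *weak recovery* on a class of partitions if $\mathbb E\langle\hat\Pi,\Sigma\rangle$ is bounded below by a positive constant, uniformly over the class, for large $n$. The case of interest is that of *balanced* partitions, with cluster sizes $(1+o(1))n/k$.

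For a random partition, we say that *degree $D$ fails* if every matrix $f$ of polynomials of degree at most $D$ in $W^-$ satisfies
$$(\mathbb E\langle f,\Sigma\rangle)^2\le o(1)\,\mathbb E\|f\|_F^2 ,$$
uniformly in $f$. The coefficients may depend arbitrarily on $G^+$ and on the law of $c$.

**Theorem 1.** *Let $(G^+,\Phi)$ be divisible, let $R=R(G^+,\Phi)$, and fix $\kappa>0$.*

- *(a) If $\kappa>1$ and $s\ge\kappa R$, there is a kernel, depending only on $G^+,\Phi,\kappa$, with which Algorithm 1 achieves weak recovery on all partitions with $\mathrm{cut}(c)\le\Phi$.*
- *(b) If $\kappa<1$ and $s\le\kappa R$, there is a random partition for which every degree $D=o(R^{1/12})$ fails. With probability $1-o(1)$ it is balanced and has $\mathrm{cut}(c)\le\Phi$.*

The critical number of noiseless cannot-link constraints is therefore $(k-1)^2R/2$. For the empty positive graph this is the Kesten–Stigum threshold $d^-\theta^2=1$.

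**Corollary 1.** *Fix a dimension $\nu$. Theorem 1 applies in the following cases.*

- *(i) $G^+$ is the $d^+$-nearest neighbour graph of any $n$ distinct points of $\mathbb R^\nu$ and $\Phi=\varphi n$, with $d^+$ and $\varphi>0$ fixed. Here the kernel can be computed from the points in randomized polynomial time.*
- *(ii) $G^+$ is the $\nu$-dimensional discrete torus and $n^{1-1/\nu}\ll\Phi\le n$. Here $R\asymp n(\Phi/n)^\nu$.*

We next drop divisibility, so as to cover data of any dimension. Let each vertex point to $d^+$ distinct other vertices, and let $A$ be the resulting 0/1 matrix. In-degrees are unrestricted. If a fraction $f$ of the arcs lies inside clusters, the *assortativity* of $c$ is
$$\frac{kf-1}{k-1}=\frac{\langle A,\Sigma\rangle}{(k-1)d^+}.$$
This is the empirical version of the parameter $\rho^+$ of [MTH19].

**Theorem 2.** *Fix $\rho\in(0,1]$ and $\kappa>0$, and let $1\le d^+=o(n)$.*

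- *(a) If $d^-\theta^2(1+d^+\rho^2)\ge\kappa>1$, a polynomial-time algorithm achieves weak recovery for every $A$ and every partition of assortativity at least $\rho$.*
- *(b) Suppose $d^-\theta^2(1+d^+\rho^2)\le\kappa<1$ and $d^++1$ divides $n$. There are a regular graph $A$ and a random partition for which every degree $D=o((n/d^+)^{1/12})$ fails. With probability $1-o(1)$ the partition is balanced and has assortativity at least $\rho$. If $k=2$, every estimator has $\mathbb E\langle\hat\Pi,\Sigma\rangle\to0$.*

For example, take two classes and any data set in which 90% of the ten nearest neighbours, on average, share a point's class. Then slightly more than $n/14.8$ cannot-link constraints suffice, against $n/2$ without the positive graph.

When both graphs are two-cluster SBMs, the known condition is additive: $d^+\rho^2+d^-\theta^2>1$ [SM22, GHL26]. Making the positive graph adversarial thus raises the critical value of $d^-\theta^2$ from $(1-d^+\rho^2)_+$ to $1/(1+d^+\rho^2)$.

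The adversary above chooses $G^+$ before $G^-$ is sampled. This order is necessary.

**Theorem 3.** *Let $k=2$, $d^+=o(n)$ and $d^-\theta^2\le\kappa<1$, and let $c$ be uniformly random. One can choose $A$ as a randomized function of $c$ and $G^-$ so that the assortativity is $1-o(1)$ and yet every estimator has $\mathbb E\langle\hat\Pi,\Sigma\rangle\to0$.*

Under arbitrary dependence, therefore, even an almost noiseless positive graph need not lower the threshold of $G^-$ alone.

### 3.1 Recovery with an Arbitrary Kernel

Let $y$ be a unit eigenvector of $\Sigma^{1/2}K\Sigma^{1/2}$ with eigenvalue $a>0$. We call $\chi=\Sigma^{1/2}y$ a *cluster direction of value $a$*. It satisfies
$$\Sigma K\chi=a\chi,\qquad \chi^TK\chi=a,\qquad \chi\chi^T\preceq\Sigma. \tag{1}$$
In particular $\langle\hat\Pi,\Sigma\rangle\ge\|\hat\Pi\chi\|^2$. The largest value is at least $\langle K,\Sigma\rangle/(k-1)$. For equal cluster sizes, $\chi$ is a unit vector that is constant on clusters.

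**Theorem 4.** *Fix $T,M\ge1$, $\kappa>1$ and $\delta>0$. There are $\zeta,\ell,s_0$ such that the following holds for $s\ge s_0$, every partition, and all deterministic kernels $K_1,\dots,K_T$. Let $\chi$ be a cluster direction of value $a$ for one of these kernels $K$, and assume*
$$\|K\|\le Ma,\qquad s\,a^2\ge\kappa\|K\|_F^2 .$$
*Then the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat\Pi\chi\|^2\ge\gamma-\delta,\qquad\text{where}\quad \gamma=\frac{\kappa-1}{\kappa+\theta}\cdot\frac{a^2}{\|K\chi\|^2}\ \ge\ \frac{\kappa-1}{(\kappa+1)M}.$$
*Moreover, for every $\eta\in(0,1)$, we have $\|\hat\Pi\chi\|^2\ge\eta\gamma-\delta$ with probability at least $1-\eta-\delta$.*

For two clusters, $a/\|K\|_F$ is the kernel-target alignment of [CSEK01]. The kernel need not be sparse or incoherent, and it need not contain $\chi$ in its range. Only one kernel in the list has to be good, so the method has an OR property of its own. Including $K=I$ guarantees recovery whenever $d^-\theta^2\ge\kappa$.

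For bounded $d^-$, the graph $G^-$ is simple with probability bounded below. Conditioning on this event gives the Bernoulli SBM with edge probabilities $p^-/(1+p^-)$. The last statement of the theorem therefore gives weak recovery in that model too.

The next corollary concerns kernels built from the Laplacian $L^+$ of $G^+$, including the negative powers favoured in [MTH19].

**Corollary 2.** *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $L^+$. Suppose that $s\to\infty$ and $\frac{2k}{(k-1)n}\mathrm{cut}(c)\le\varphi$, where $\varphi>0$.*

- *(i) Fix $p<0$ and $\kappa>1$, and let $\varepsilon\ge\varphi$. The kernel $(L^++\varepsilon I)^p$ gives weak recovery if $s\ge\kappa\sum_i\big(\frac{\lambda_i+\varepsilon}{\varphi+\varepsilon}\big)^{2p}$.*
- *(ii) Let the clusters have equal size, and let $K$ project onto the eigenvectors with $\lambda_i\le\lambda$. Suppose that $\varphi/\lambda\to0$ and $s/\mathrm{rank}(K)\to\infty$. For every $\delta>0$, suitable $\zeta,\ell$ give $\mathbb E\|\hat\Pi-\Sigma\|_F^2\le\delta$ for large $n$.*

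## 4. Scope of the Results

Theorem 1(b) is an unconditional statement about polynomials. It is evidence, but not proof, that all efficient algorithms fail. It cannot be made information-theoretic for all $k$, since for large $k$ exhaustive search beats the Kesten–Stigum threshold even without positive edges [BMNN16].

We claim efficient computation of the kernel in Theorem 1(a) only when the blocks have bounded size and can be found efficiently, as in Corollary 1(i). The constants in Algorithm 1 grow quickly as $\kappa\downarrow1$, and we report no experiments.

# Appendices

- Sections A–D prove Theorem 1, Corollary 1, Theorem 2 and Theorem 3.
- Sections E and F prove Theorem 4 and Corollary 2.
- Section G proves Theorem 5, the general lower bound stated next.

Sections E and G do not depend on the others.

A *block prior* is a random partition whose restrictions to given blocks of $V$ are independent, each with a law invariant under permutations of the $k$ labels. Its correlation matrix $\Gamma=\mathbb EX/(k-1)$ is block diagonal, with unit diagonal and entries in $[-1,1]$.

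**Theorem 5.** *Fix $M\ge1$ and $\kappa<1$. Consider block priors with $R_0:=n^2/\|\Gamma\|_F^2\to\infty$ and blocks of size at most $Mn/R_0$. If $s\le\kappa R_0$ and $D=o(R_0^{1/12})$, then for large $n$ every matrix $f$ of polynomials of degree at most $D$ satisfies*
$$(\mathbb E\langle f,\Sigma\rangle)^2\le\frac C{R_0}\,\mathbb E\|f\|_F^2 .$$

## A. Proof of Theorem 1

**Stability in the budget.** The function
$$g(t)=R(G^+,t)^{-1/2}=\min\{\|\mathbb E\Sigma\|_F/(k-1):\mathbb E\,\mathrm{cut}\le t\}$$
is nonincreasing. It is convex, since random partitions can be mixed.

Take the blocks of Definition 2 for $\eta=1/2$, with constant $M_0$. Give each block a single label, independently and uniformly. The cut is at most $\Phi/2$ and $\|\Gamma\|_F^2\le M_0n^2/R$. Hence $g(\Phi/2)\le\sqrt{M_0}\,g(\Phi)$. By convexity,
$$|g((1+t)\Phi)-g(\Phi)|\le4|t|\,g(\Phi/2)\le4\sqrt{M_0}\,|t|\,g(\Phi)\qquad(|t|\le1/4). \tag{2}$$

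Now fix a small $\eta$ and take the corresponding blocks, of size at most $b=Mn/R$.

To *decouple* a random partition, use an independent copy of it on each block, with labels permuted independently and uniformly. The result is a block prior. Decoupling replaces $\mathbb E\Sigma$ by its block diagonal part and preserves the expected cut inside blocks. The cut between blocks is always at most $\eta\Phi$.

**Part (a).** By (2), choose $\eta$ so that $R':=R(G^+,(1+\eta)\Phi)\le\sqrt\kappa R$.

Let $\mathcal K$ be the set of block diagonal parts of $\mathbb E\Sigma$, over random partitions whose expected cut inside blocks is at most $\Phi$. This is a compact convex set of kernels. Let $K$ be its element of least Frobenius norm. Decoupling shows that
$$\|K\|_F^2\ge(k-1)^2/R'.$$
The entries of $K$ are at most $(k-1)/n$ in absolute value, so $\|K\|\le(k-1)M/R$.

If $\mathrm{cut}(c)\le\Phi$, the block diagonal part of $\Sigma$ lies in $\mathcal K$. Minimality of $K$ then gives $\langle K,\Sigma\rangle\ge\|K\|_F^2$. Hence some cluster direction has value $a\ge\|K\|_F^2/(k-1)\ge(k-1)/R'$, and
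$$\frac{sa^2}{\|K\|_F^2}\ge\frac s{R'}\ge\sqrt\kappa,\qquad \frac{\|K\|}a\le M\sqrt\kappa .$$
Theorem 4, with $\delta$ small enough, gives weak recovery.

**Part (b).** Decouple a maximizer for the budget $(1-2\eta)\Phi$. Whenever the cut inside a block exceeds $\Phi/\sqrt R$, relabel that whole block with one uniform label. This is again a block prior.

By Markov's inequality, the relabelling probabilities $p_B$ satisfy $\sum_Bp_B\le\sqrt R$. So relabelling changes $\Gamma$ by a matrix of squared Frobenius norm at most $4b^2\sum_Bp_B^2=o(n^2/R)$. By (2), for small $\eta$ and large $n$ we get $R_0\ge\sqrt\kappa R$.

The expected cut is at most $(1-\eta)\Phi$, so $R_0\le R$. Thus $b\le Mn/R_0$ and $s\le\sqrt\kappa R_0$, and Theorem 5 applies.

The cuts inside blocks are independent and bounded by $\Phi/\sqrt R$. Their sum has mean at most $(1-2\eta)\Phi$ and variance at most $\Phi^2/\sqrt R$. Each cluster size has mean $n/k$ and variance at most $nb=o(n^2)$. Chebyshev's inequality gives the remaining claims. ∎

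## B. Proof of Corollary 1

**(i)** We use the following result of [MTTV97]. For fixed $d^+$ and $\nu$, the nearest neighbour graph has bounded degree. Each of its $t$-vertex subgraphs splits into parts of at most $\alpha t$ vertices, with $\alpha=\alpha(\nu)<1$, after deleting $O(t^{1-1/\nu})$ vertices. These vertices can be found in randomized polynomial time.

Split recursively until all parts have at most $b$ vertices. Charging $O(t^{-1/\nu})$ to each vertex of a part being split shows that $O(nb^{-1/\nu})$ vertices are deleted. Make these singleton blocks. For a large constant $b$, the weight between blocks is at most $\eta\varphi n$.

Labelling each block with one uniform label gives $R\ge n/b\to\infty$. Since $R\le n$, we also have $b\le bn/R$. This proves divisibility.

The kernel of Section A solves a convex quadratic program in $O(n)$ variables. It has one probability vector on the labellings of each block, and one linear budget constraint.

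**(ii)** Put $\varphi=\Phi/n$. For any random partition with expected cut at most $\Phi$, write
$$\Gamma_{uv}=\frac{\mathbb EX_{uv}}{k-1}=1-\frac k{k-1}\,\mathbb P(c(u)\ne c(v)).$$
For an offset $z$, translating a shortest path shows that $\sum_u\mathbb P(c(u)\ne c(u+z))\le|z|_1\Phi$. If $|z|_1\le1/(4\varphi)$, then $\sum_u\Gamma_{u,u+z}\ge n/2$, and so $\sum_u\Gamma_{u,u+z}^2\ge n/4$. Summing over these offsets gives $R\le Cn\varphi^\nu$.

Boxes with sides of order $1/(\eta\varphi)$ cut at most $\eta\Phi$ edges. They have size $O((\eta\varphi)^{-\nu})=O(\eta^{-\nu}n/R)$. Taking $\eta=1$ and one uniform label per box gives $R\ge n\varphi^\nu/C\to\infty$. ∎

## C. Proof of Theorem 2

**Part (a).** Note that $s\ge n/(2d^+)\to\infty$. Choose $\eta\in(0,1)$ with $(1-\eta)^2\kappa>1$, and put $h=256/(\eta\rho)^6$.

Call a vertex a *hub* if its in-degree exceeds $hd^+$. There are at most $n/h$ hubs. Write $A=A_1+A_2$, where $A_2$ contains the columns of the hubs. We run Algorithm 1 with two kernels:

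- $K_1$ is the positive semidefinite part of $I+\rho(A_1+A_1^T)/2$.
- $K_2$ projects onto the left singular vectors of $A_2$ with singular value above $t=\eta\rho d^+\sqrt h/2$.

*Case 1: $\langle A_2,\Sigma\rangle\le\eta\rho(k-1)d^+$.* Since $\Sigma\succeq0$, the kernel $K_1$ has a cluster direction of value $a\ge(1-\eta)(1+d^+\rho^2)$. Also $\|K_1\|_F^2\le n(1+d^+\rho^2)$. Row and column sums give $\|A_1\|\le\sqrt h\,d^+$. Hence
$$\frac{sa^2}{\|K_1\|_F^2}\ge(1-\eta)^2\kappa,\qquad\frac{\|K_1\|}a\le\frac{\sqrt h}{(1-\eta)\rho^2}.$$

*Case 2: $\langle A_2,\Sigma\rangle>\eta\rho(k-1)d^+$.* Each row of $S=\Sigma^{1/2}$ has squared norm $(k-1)/n$. Therefore $\|A_2S\|_F\le d^+\sqrt{k-1}$. Only the hub rows of $S$ contribute to $A_2S$, so $\|(I-K_2)A_2S\|_F\le t\sqrt{(k-1)/h}$. It follows that
$$\eta\rho(k-1)d^+<\langle S,A_2S\rangle\le\|K_2S\|_F\,d^+\sqrt{k-1}+\tfrac12\eta\rho(k-1)d^+ .$$
So $K_2$ has a cluster direction of value $a\ge\|K_2S\|_F^2/(k-1)\ge\eta^2\rho^2/4$. Moreover $\|K_2\|=1$ and $\|K_2\|_F^2\le nd^+/t^2$. Hence $sa^2/\|K_2\|_F^2\ge(\eta\rho)^6h/128=2$.

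In both cases Theorem 4 applies.

**Part (b).** Let $A$ be a disjoint union of cliques of size $b=d^++1$, and put $\rho_1=\min\{1,\kappa^{-1/4}\rho\}$. Each clique draws a uniform label. Each vertex independently copies it with probability $\sqrt{\rho_1}$, and otherwise draws its own uniform label.

This block prior has $\Gamma_{uv}=\rho_1$ on every edge. Thus
$$R_0=\frac n{1+d^+\rho_1^2},\qquad s\le\sqrt\kappa R_0,\qquad b\le\rho^{-2}\,\frac n{R_0}.$$
Theorem 5 gives the claim on polynomials. Balance and assortativity follow from the law of large numbers over the $n/b$ cliques. If $\rho=1$, the assortativity is exactly one.

Let now $k=2$, so that $X=\sigma\sigma^T$ with $\sigma\in\{\pm1\}^n$. Let $\sigma'$ be an independent copy. On one clique, $\sum_u\sigma_u\sigma'_u$ is a uniform sign times a sum of $b$ independent signs of mean $\rho_1$. Its moment generating function is
$$\cosh^bt\,\sum_j\binom b{2j}(\rho_1\tanh t)^{2j}\le e^{bt^2/2}\cosh\big(\sqrt{b(b-1)}\,\rho_1t\big)\le e^{b(1+d^+\rho_1^2)t^2/2}.$$
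Hence $\mathbb Ee^{t\langle\sigma,\sigma'\rangle/n}\le e^{t^2/(2R_0)}$.

Add independent negative edges of the same bias until the total strength is $s_1=\kappa^{1/4}R_0$. Let $Y'$ be the normalized matrix of the added edges, so $\mathbb E[Y'\mid c]=\Sigma$. Let $Q$ be the law of both samples when $\omega\equiv1$, and let $\Lambda$ be the likelihood ratio with respect to $Q$. With $Z$ a standard Gaussian, the Poisson likelihood formula gives
$$\mathbb E_Q\Lambda^2=\mathbb E\,e^{s_1\langle\sigma,\sigma'\rangle^2/(2n^2)}=\mathbb E\,e^{\sqrt{s_1}Z\langle\sigma,\sigma'\rangle/n}\le(1-\kappa^{1/4})^{-1/2}.$$

Let $\hat\Pi=xx^T$ be computed from the original edges. Under $Q$, the variable $x^TY'x$ has second moment $2/(s_1-s)$. By Cauchy–Schwarz,
$$\mathbb E\langle\hat\Pi,\Sigma\rangle=\mathbb E_Q[\Lambda\,x^TY'x]\le\frac C{\sqrt{s_1-s}}\to0 .\qquad∎$$

## D. Proof of Theorem 3

The last argument of Section C also applies with $b=1$. So every estimator based on $G^-$ alone has vanishing expected overlap. For $\bar\Sigma=\mathbb E[\Sigma\mid G^-]$ this says $\mathbb E\|\bar\Sigma\|\to0$. As $\bar\Sigma\succeq0$ has trace one, $\mathbb E\|\bar\Sigma\|_F^2\to0$.

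Choose $T\to\infty$ with $2^Td^+=o(n)$. Put $c_1=c$, and draw $c_2,\dots,c_T$ independently from the posterior given $G^-$. Conditionally on $G^-$, all $T$ partitions are independent and identically distributed.

Build $A$ by a fixed rule from the unlabelled cells of their common refinement. A vertex in a cell of size greater than $d^+$ points only into its own cell. At most $2^Td^+$ vertices lie in smaller cells, so the assortativity is $1-o(1)$.

The partitions remain exchangeable given $(A,G^-)$. Hence any estimator satisfies
$$\mathbb E\langle\hat\Pi,\Sigma_1\rangle=\mathbb E\Big\langle\hat\Pi,\frac1T\sum_t\Sigma_t\Big\rangle\le\Big(\frac1T+\mathbb E\|\bar\Sigma\|_F^2\Big)^{1/2}\to0.\qquad∎$$

## E. Proof of Theorem 4

By Poisson thinning, the batches are independent. A batch of fraction $\tau$ has $Y=\Sigma+\Xi$, where $\Xi$ is centred and
$$\mathbb E\,\Xi_{uv}\Xi_{u'v'}=\frac{\omega_{uv}}{\tau s}\big(\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'}\big),\qquad0\le\omega_{uv}\le1+\theta\le2. \tag{3}$$

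Rescaling $K$ does not change the output, so assume $a=1$. Then $\|K\|\le M$ and $r:=\|K\|_F^2\le s/\kappa$. By (1),
$$1/k\le\|K\chi\|^2\le M,$$
which gives the stated lower bound on $\gamma$. Take $\zeta$ so small that $\kappa_1=(1-\zeta)^2\kappa>1$, and assume $s\ge1$.

The first lemma shows that $P$ retains the signal while its squared Frobenius norm decays geometrically in $\ell$.

**Lemma 1.** *We have $\mathbb E\,\chi^TP\chi=1$. With $C=C(k,M,\zeta,\ell)$,*
$$\mathbb E\|P\|_F^2\le s\kappa_1^{-\ell}+C,\qquad \mathbb E\|P\chi\|^2\le\frac{\kappa_1+\theta}{\kappa_1-1}\|K\chi\|^2+\frac Cs,\qquad\mathrm{Var}(\chi^TP\chi)\le\frac Cs .$$

*Proof.* Since $\mathbb EP=(K\Sigma)^\ell K$, the mean follows from (1).

**A transfer bound.** Let $F=(K_{uv}^2)$, which is positive semidefinite by the Schur product theorem. Let $\Omega=(\omega_{uv})=\mathbf 1\mathbf 1^T-\theta X\preceq\mathbf 1\mathbf 1^T$.

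The symmetric matrix $F^{1/2}\Omega F^{1/2}$ has the same nonzero spectrum as the entrywise nonnegative matrix $\Omega F$. By Perron–Frobenius, its norm equals its largest eigenvalue. That eigenvalue is at most $\mathbf 1^TF\mathbf 1=r$. Therefore
$$\mathbf 1^TF(\Omega F)^j\mathbf 1\le r^{j+1}\qquad(j\ge0). \tag{4}$$
With $\tau=(1-\zeta)/H$ we also have
$$(H)_j(\tau s)^j\ge(\kappa_1r)^j\qquad(j\le\ell). \tag{5}$$

**Expansion into cycles.** Substitute $Y_i=\Sigma+\Xi_i$. Then $P=\sum_{S\subseteq[\ell]}P_S$, where $S$ lists the positions that carry noise. For $|S|=j$,
$$P_S=\frac1{(H)_j}\sum_{i_1,\dots,i_j\text{ distinct}}M_0\Xi_{i_1}M_1\cdots\Xi_{i_j}M_j ,$$
where each $M_t$ has the form $(K\Sigma)^gK$. To treat $P\chi$ or $\chi^TP\chi$, absorb $\chi$ into the end factors.

Call a factor *full* if it is a lone $K$, and *thin* if it contains $\Sigma$ or $\chi$. All factors have norm at most $C$, and thin factors have rank at most $k$.

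Two words are uncorrelated unless they use the same set of batches. So $\mathbb E\langle P_S,P_{S'}\rangle$ vanishes unless $|S|=|S'|=j$. In that case it equals
$$\frac1{(H)_j}\sum_{\pi\in\mathfrak S_j}\mathbb E\big\langle M_0\Xi_1\cdots\Xi_jM_j,\ M_0'\Xi_{\pi(1)}\cdots\Xi_{\pi(j)}M_j'\big\rangle .$$

Expand in coordinates. The inner product identifies the outer indices of the two words. Formula (3) identifies the two indices of each $\Xi_t$ across the words, in straight or reversed order.

Fix $\pi$, these orders, and the clusters containing the $2j$ inner indices. There are at most $C$ such choices, and each makes the weights $\omega$ constant. Every index now occurs in exactly one factor of each word. The sum over indices is therefore a product of traces along cycles that alternate between the two words. Within a trace, coordinate projections are inserted and some factors are transposed.

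Each cycle has at least two factors. If all of them are full, its trace is at most $Cr\le Cs$ in absolute value. If one is thin, its trace is at most $C$. Consequently a term with $f$ full cycles is $O(s^{f-j})$.

The *ladder* is the pairing with $\pi=\mathrm{id}$ and all orders straight. It is the only pairing in which every cycle has length two. Indeed, $M_0$ and $M_0'$ share their outer index. Closing their cycle forces $\pi(1)=1$ with straight order, and one continues by induction.

**The matrix $P$.** There are at most $j+1$ cycles. Terms with $f\le j$ contribute at most $C$ in total. If $f=j+1$, then all factors are full, so $j=\ell$, and the pairing is the ladder. Summed over clusters, this term is
$$\frac{\mathbf 1^TF(\Omega F)^\ell\mathbf 1}{(H)_\ell(\tau s)^\ell}\le r\kappa_1^{-\ell}\le s\kappa_1^{-\ell},$$
by (4) and (5).

**The vector $P\chi$.** The last factors are thin, so $f\le j$. Terms with $f<j$ contribute at most $C/s$. If $f=j$, then $S=S'=\{1,\dots,j\}$ and the pairing is the ladder. By (1), the last factor is then $K\chi$.

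Put $z_u=(K\chi)_u^2$. The term equals $\mathbf 1^T(F\Omega)^jz/((H)_j(\tau s)^j)$. For $j=0$ this is $\|K\chi\|^2$. For $j\ge1$, use the entrywise bound $\Omega z\le(1+\theta)\|K\chi\|^2\mathbf 1$. By (4) and (5), the term is at most $(1+\theta)\|K\chi\|^2\kappa_1^{-j}$. Summing over $j$ gives the claim.

**The scalar $\chi^TP\chi$.** The variance consists of the terms with $j\ge1$. Both end factors are thin, so $f\le j-1$. ∎

The second lemma shows that a fresh batch shrinks a small subspace with little loss of signal.

**Lemma 2.** *Let $\Pi$ be a fixed projector of rank at most $4q$, where $q\ge k-1$, and let $Y$ be a batch of fraction $\tau$. Let $\Pi'$ project onto the top $q$ eigenvectors of $\Pi Y\Pi$ within the range of $\Pi$. Then*
$$\mathbb E\langle\Pi-\Pi',\Sigma\rangle\le12k^{3/2}\sqrt{q/(\tau s)} .$$

*Proof.* We may assume that the rank exceeds $q$. Put $E=\Pi\Xi\Pi$. By (3), $\mathbb E(x^T\Xi y)^2\le4/(\tau s)$ for fixed unit vectors $x,y$. Hence
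$$\mathbb E\|E\|_F^2\le\frac{64q^2}{\tau s},\qquad\mathbb E\|Ex\|^2\le\frac{16q}{\tau s}.$$

The matrix $\Pi\Sigma\Pi$ has rank at most $k-1$. By Weyl's inequality, every discarded eigenvalue is at most
$$\frac{\|E\|_F}{\sqrt{q+2-k}}\le\beta:=\|E\|_F\sqrt{k/q}.$$

Let $(\mu_i,x_i)$ be the nonzero eigenpairs of $\Pi\Sigma\Pi$, and put $y_i=(\Pi-\Pi')x_i$. Since $\Pi-\Pi'$ commutes with $\Pi Y\Pi$,
$$\mu_i\|y_i\|^2=y_i^T\Pi Y\Pi\,y_i-y_i^TEx_i\le\beta+\|Ex_i\| .$$
The left sides sum to $\langle\Pi-\Pi',\Sigma\rangle$. Taking expectations proves the lemma. ∎

**Conclusion.** Apply Lemma 2 conditionally at each round of step 4. Since $\hat\Pi\preceq\Pi_0$ and $\chi\chi^T\preceq\Sigma$,
$$\mathbb E\big(\|\Pi_0\chi\|^2-\|\hat\Pi\chi\|^2\big)\le12k^{3/2}\sum_{j\ge1}\sqrt{\frac{\zeta^3s\,4^{-j}}{\zeta2^{-j}s}}\le30k^{3/2}\zeta. \tag{6}$$

The eigenvalues of $P$ discarded in step 3 are at most $\|P\|_F\sqrt{T/r_0}$. Splitting $\chi$ between kept and discarded eigenvectors gives
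$$\chi^TP\chi\le\|\Pi_0\chi\|\,\|P\chi\|+k\|P\|_F\sqrt{T/r_0}. \tag{7}$$

We have $r_0\ge\zeta^3s/4$. By Lemma 1, choosing first $\ell$ and then $s_0$ large makes the mean of the last term at most $\zeta$. Taking expectations in (7) and applying Cauchy–Schwarz,
$$\mathbb E\|\Pi_0\chi\|^2\ge\frac{(1-\zeta)^2}{\mathbb E\|P\chi\|^2}.$$
By Lemma 1, $\mathbb E\|P\chi\|^2$ exceeds $1/\gamma$ by at most an arbitrarily small amount when $\zeta$ is small and $s_0$ is large. Together with (6), this proves the first claim.

For the second claim, Markov's inequality gives $\|P\chi\|^2\le\mathbb E\|P\chi\|^2/\eta$ with probability at least $1-\eta$. The loss in (6), the last term of (7), and $|\chi^TP\chi-1|$ are nonnegative. For large $s_0$, each has mean at most $30k^{3/2}\zeta$. So all three are at most $\sqrt\zeta$ outside an event of probability at most $90k^{3/2}\sqrt\zeta$. Insert these bounds in (7) and take $\zeta$ small. ∎

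## F. Proof of Corollary 2

We have $\langle L^+,\Sigma\rangle=2k\,\mathrm{cut}(c)/n\le(k-1)\varphi$.

**(i)** Jensen's inequality gives $\langle K,\Sigma\rangle/(k-1)\ge(\varphi+\varepsilon)^p$. Also $\|K\|=\varepsilon^p$. Theorem 4 applies with $M=2^{|p|}$.

**(ii)** We have $\langle I-K,\Sigma\rangle\le(k-1)\varphi/\lambda\to0$. So there are $k-1$ orthonormal cluster directions, each with $a^2/\|K\chi\|^2=a=1-o(1)$. Apply Theorem 4 to each, with $\kappa$ large. Then use $\|\hat\Pi-\Sigma\|_F^2\le2(k-1)-2\langle\hat\Pi,\Sigma\rangle$. ∎

## G. Proof of Theorem 5

Put $b=Mn/R_0$ and $q=d^-/(2n)$, so that $2q\theta^2=s/n^2$. Merge blocks of size at most $b/2$ in pairs for as long as possible. The prior is still a block prior, and there are now at most $3R_0$ blocks.

Fix $u_0,v_0$ in different blocks, and let $x=X_{u_0v_0}$. We construct a random variable $U$ such that
$$\mathbb E[Up(N)]=\mathbb E[xp(N)]\quad\text{whenever }\deg p\le D,\qquad\mathbb EU^2\le C/R_0. \tag{8}$$

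**Step 1: the certificate.** For a multiset $\alpha$ of ordered pairs with multiplicities $\alpha_e$, put
$$\alpha!=\prod_e\alpha_e!,\qquad\omega^\alpha=\prod_e\omega_e^{\alpha_e},\qquad Z_\alpha=\mathbb E\,\omega^\alpha,\qquad(N)_\alpha=\prod_e(N_e)_{\alpha_e}.$$
Call $\alpha$ *feasible* if $Z_\alpha>0$. Sub-multisets of a feasible multiset are feasible. For feasible $\alpha$ define
$$\mu(\alpha)=\frac{\mathbb E[x\,\omega^\alpha]}{Z_\alpha},\qquad\Delta_\alpha=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha|-|\beta|}\mu(\beta).$$
Sums over $\beta\subseteq\alpha$ treat repeated pairs as distinct. Möbius inversion gives $\sum_{\beta\subseteq\alpha}\Delta_\beta=\mu(\alpha)$.

Define the Charlier polynomials by $\sum_j\psi_j(z;\lambda)t^j/j!=(1+t)^ze^{-\lambda t}$. For $z\sim\mathrm{Poisson}(\lambda)$, this generating function gives
$$\mathbb E\,\psi_i\psi_j=\delta_{ij}\,j!\,\lambda^j,\qquad\mathbb E[\psi_j\cdot(z)_i]=j!\binom ij\lambda^i .$$
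Put $\psi_\alpha=\prod_e\psi_{\alpha_e}(N_e;q\omega_e)$ and
$$U=\sum_{\alpha\text{ feasible},\ |\alpha|\le D}\frac{\Delta_\alpha\psi_\alpha}{\alpha!}.$$

For feasible $\alpha$ with $|\alpha|\le D$, conditioning on $c$ gives
$$\mathbb E[U(N)_\alpha]=q^{|\alpha|}Z_\alpha\sum_{\beta\subseteq\alpha}\Delta_\beta=q^{|\alpha|}\,\mathbb E[x\,\omega^\alpha]=\mathbb E[x(N)_\alpha].$$
For infeasible $\alpha$, we have $(N)_\alpha=0$ almost surely. The $(N)_\alpha$ with $|\alpha|\le D$ span the polynomials of degree at most $D$, so the first part of (8) holds. Conditional orthogonality gives
$$\mathbb EU^2=\sum_\alpha q^{|\alpha|}Z_\alpha\Delta_\alpha^2/\alpha! . \tag{9}$$

**Step 2: most coefficients vanish.** View $\alpha$ as a multigraph on the blocks it touches. Add a *root edge* $u_0v_0$ and call the result $\bar\alpha$.

Let $e$ be a bridge of $\bar\alpha$. Apply one uniform label permutation to all blocks on one side of $e$. This preserves the prior, fixes $X_{e'}$ for every other edge, and averages $X_e$ to zero. There are two cases:

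- If $e$ is the root edge, then $\mu(\beta)=0$ for all $\beta\subseteq\alpha$.
- Otherwise, deleting $e$ from any $\beta\subseteq\alpha$ leaves $\mu(\beta)$ unchanged.

By independence, the second conclusion also holds for an edge outside the component of the root edge. Hence $\Delta_\alpha=0$ unless $\bar\alpha$ is connected and bridgeless.

**Step 3: the remaining coefficients.** Let $\bar\alpha$ be connected and bridgeless. Its *branch blocks* are the blocks of $u_0$ and $v_0$, together with all blocks of degree at least three. Loops count twice in the degree. The edges of $\alpha$ split into $h$ *chains*. A chain joins two branch blocks, possibly equal, through non-branch blocks of degree two.

Let $u,u'$ lie in a block $B$, and let $v,v'$ lie outside it. By label symmetry, the law of $(c(u),c(u'))$ is an affine combination of two laws: equal uniform labels, with weight $\Gamma_{uu'}$, and independent uniform labels. Averaging over $B$ therefore gives
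$$\mathbb E_B\big[(1+wX_{vu})(1+w'X_{u'v'})\big]=1+ww'\,\Gamma_{uu'}X_{vv'} .$$

So averaging over the interior blocks of a chain $\mathsf p$ replaces its weight by $1+w_{\mathsf p}X_{\mathsf p}$. Here $X_{\mathsf p}$ is the entry of $X$ at its two end vertices, and
$$w_{\mathsf p}=(-\theta)^{|\mathsf p|}\prod_{\text{interior blocks}}\Gamma_{uu'},$$
where $u,u'$ are the vertices at which the chain enters and leaves the block. Since $|w_{\mathsf p}X_{\mathsf p}|\le1$, we have $Z_\alpha\le2^h$.

If $\beta\subseteq\alpha$ contains only part of a chain, those edges are bridges of $\bar\beta$. Thus $\mu(\beta)$ depends only on the set $S$ of complete chains in $\beta$, and
$$\Delta_\alpha=\sum_S(-1)^{h-|S|}\ \frac{\mathbb E\big[x\prod_{\mathsf p\in S}(1+w_{\mathsf p}X_{\mathsf p})\big]}{\mathbb E\big[\prod_{\mathsf p\in S}(1+w_{\mathsf p}X_{\mathsf p})\big]}.$$

Put $\epsilon=1/(4kh)$. Call a chain *light* if $|w_{\mathsf p}|\le\epsilon$, and *heavy* otherwise. Fix the heavy chains in $S$. Their product is nonnegative and has positive mean by feasibility, so it defines a tilted probability measure.

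Regard the light weights as complex variables of modulus at most $\epsilon$. Any product of light factors is within $e^{1/4}-1<1/3$ of one. Each ratio above is therefore analytic in these variables and bounded by $2k$.

The alternating sum over the light chains vanishes whenever one light weight is zero. Applying the Schwarz lemma in each variable bounds it by $2k\prod_{\text{light}}(2|w_{\mathsf p}|/\epsilon)$. Each heavy chain doubles the number of such sums, and it satisfies $2\le2|w_{\mathsf p}|/\epsilon$. Hence
$$|\Delta_\alpha|\le2k\,(8kh)^h\prod_{\mathsf p}|w_{\mathsf p}| . \tag{10}$$

**Step 4: summation.** Suppose that there are $v$ branch blocks, and put $g=h+1-v$. Counting degrees gives $2(h+1)\ge3(v-2)+4$. Thus
$$0\le g\le D,\qquad v\le2g+2,\qquad h\le3g+1 .$$

There are at most $(3R_0)^{v-2}$ choices of branch blocks. Each chain has at most $(vb)^2$ choices of end vertices. For fixed ends, sum over the length of the chain, the orientations of its edges, and its interior vertices:
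$$\sum_{\mathsf p}q^{|\mathsf p|}w_{\mathsf p}^2\le\sum_{j\ge1}(2q\theta^2)^j\,\|\Gamma\|_F^{2(j-1)}=\frac s{n^2}\sum_{j\ge1}\Big(\frac s{R_0}\Big)^{j-1}\le\frac s{(1-\kappa)n^2}.$$
This geometric series is where the sharp constant enters.

Since $b^2s/n^2\le M^2/R_0$, the bound (10) shows that the terms of (9) with given $v$ and $h$ contribute at most
$$4k^2(3R_0)^{v-2}\Big(\frac{128k^2h^2v^2M^2}{(1-\kappa)R_0}\Big)^h\le\frac{(C(g+1))^{12g+4}}{R_0^{\,g+1}}.$$
For large $n$ we have $(C(D+1))^{12}\le R_0/2$. Therefore
$$\mathbb EU^2\le\frac1{R_0}\sum_{g\ge0}(2g+2)\,(C(g+1))^4\,2^{-g}=O(1/R_0),$$
which proves (8).

**Step 5: all entries.** Form a matrix $\mathbf U$ from these certificates. For the at most $nb$ pairs within a block, put $\mathbf U_{uv}=X_{uv}$. Then
$$\mathbb E\|\mathbf U\|_F^2\le Cn^2/R_0+k^2nb=O(n^2/R_0).$$
A polynomial in $W^-$ is a polynomial in $N$ of no larger degree. By (8), $\mathbb E\langle f,\Sigma\rangle=\mathbb E\langle f,\mathbf U\rangle/n$. The Cauchy–Schwarz inequality completes the proof. ∎
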